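# Online Learning of Mixed Policy Scopes with √(DT) Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician who may combine $K$ treatments has $2^K$ ways to choose which of them to control, and each choice is a different policy scope. The known regret bound for learning over such mixed scopes grows with the square root of their number. We give an algorithm whose regret is $O(\sqrt{DT\ell}+hD\ell)$ with probability $1-\delta$, for every causal diagram with unobserved confounders and every collection of scopes. Here $\ell=\ln(3/\delta)$, $h$ is at most the number of variables, and $D$ is the total size of the *distinct* conditional probability tables that the scopes use. The bound has no logarithm of the horizon or of the model size. For sparse diagrams, $D$ is linear in the number of variables however many scopes there are. The algorithm calls a planner $O(D\log T)$ times and runs in polynomial time on instances of bounded width. We prove matching lower bounds for a broad class of sparse diagrams and for a family of densely confounded ones.

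## 1 Introduction

Reinforcement learning usually fixes in advance which variables the agent controls and which it observes. In a causal system this choice, the *policy scope*, is part of the problem. Leaving a variable to its natural mechanism can beat every way of setting it, because the mechanism may respond to confounders that the agent cannot see [2].

As an example, take a course of therapy with patient states $W_1\to\dots\to W_K\to Y$. A binary treatment $X_i$ acts on the four-valued state $W_i$ and is confounded with it. At each stage the agent either leaves $X_i$ to usual care or prescribes it from the previous state. The resulting collection $\mathbb S$ has $2^K$ scopes.

Zhang and Bareinboim [1, Thm. 1] gave a regret guarantee for arbitrary diagrams and mixed scopes. With probability $1-\delta$, their algorithm CAUSAL-UCB\* has regret

$$O\Big(\Delta\sqrt{|\mathbb S|\,T\ln(|\boldsymbol V|T/\delta)}\Big),\tag{1}$$

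where $\Delta$ is the largest sum of square roots of table sizes within one scope. To our knowledge, this remains the best bound at this generality. In the example it is of order $K2^{K/2}\sqrt{T\ln T}$. Pooling counts across scopes and repeating their argument would give $K\sqrt{T\ln T}$. We show that the true order is $\sqrt{KT}$.

Related guarantees need further assumptions. Lu et al. [3] take the interventional distributions of the reward's parents as known. The Bayesian bounds of Elahi et al. [4] exclude confounders and grow with the number of interventions. Bounds for factored MDPs [5, 6] concern unrestricted Markov policies and contain logarithms. Zamir et al. [7] recently removed the logarithms from the leading term of the expected regret in tabular episodic MDPs. That result does not cover scopes, which limit what each decision sees and so need not admit a Bellman recursion.

We make three contributions. (1) We replace Eq. (1) by a bound with leading term $\sqrt{DT\ln(3/\delta)}$, where $D\le|\mathbb S|\Delta^2$ always holds and $D$ can be exponentially smaller. (2) We attain it without optimizing over causal models, and in polynomial time at bounded width. (3) We prove lower bounds that match it up to constants, including the dependence on $\delta$. Proofs are in Appendix A, and Appendix B credits the techniques we borrow.

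### 1.1 Preliminaries

A structural causal model (SCM) $M$ generates each endogenous variable $V\in\boldsymbol V$ as $f_V(\boldsymbol{PA}_V,\boldsymbol U_V)$, from mutually independent exogenous variables. The domains $\Omega_V$ are finite. The acyclic diagram $\mathcal G$ has arrows from $\boldsymbol{PA}_V$ to $V$, and bidirected arrows between variables that share an exogenous parent. A model compatible with $\mathcal G$ may ignore arguments, and each variable may have private noise.

We write $Pa(\boldsymbol C)$ for $\boldsymbol C$ together with its parents, and $\mathcal G[\boldsymbol B]$ for an induced subgraph. The *c-components* of a graph are the connected components of its bidirected part. The notation $a\lesssim b$ means that $a$ is at most a universal constant times $b$.

## 2 Sharing Parameters across Policy Scopes

Let $Y\in[0,1]$ be the reward and $\boldsymbol X\subseteq\boldsymbol V\setminus\{Y\}$ the intervenable variables, or *treatments*. A scope $\mathcal S$ names actions $\boldsymbol X(\mathcal S)\subseteq\boldsymbol X$ and a set of covariates for each. Replacing the arrows into each action by arrows from its covariates must give an acyclic graph $\mathcal G_{\mathcal S}$. A policy with scope $\mathcal S$ sets each action from its covariates.

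The agent knows $\mathcal G$ and a collection $\mathbb S$ of scopes, but not $M$. In episode $t$ it deploys a policy $\pi_t$ with scope in $\mathbb S$ on a fresh unit and observes $\boldsymbol V$. With $\mu(\pi)=\mathbb E_M[Y\mid \mathrm{do}(\pi)]$ and $\mu^*=\max_\pi\mu(\pi)$, the regret is
$$R(T,M)=\sum_{t=1}^T(\mu^*-Y_t).$$
A deterministic policy attains $\mu^*$, and our algorithm uses only deterministic policies.

For each scope, fix a set $\boldsymbol A_{\mathcal S}\ni Y$ that is closed under parents in $\mathcal G_{\mathcal S}$, and order it topologically in $\mathcal G_{\mathcal S}$. By default, $\boldsymbol A_{\mathcal S}$ consists of $Y$ and its ancestors. Put $\boldsymbol Z_{\mathcal S}=\boldsymbol A_{\mathcal S}\setminus\boldsymbol X(\mathcal S)$ and $h=\max_{\mathcal S}|\boldsymbol Z_{\mathcal S}|$.

**Definition 1.** For $V\in\boldsymbol Z_{\mathcal S}$, let $\boldsymbol C$ be the c-component of $V$ in $\mathcal G[\{W\in\boldsymbol Z_{\mathcal S}:W\preceq V\}]$. The pair $(V,\boldsymbol C)$ is the *table* that $\mathcal S$ uses at $V$, and its *size* is $|\Omega_{Pa(\boldsymbol C)}|$. The number $D$ is the sum of the sizes of the distinct tables used by $\mathbb S$.

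A *row* $j$ is a table together with an assignment to $Pa(\boldsymbol C)\setminus\{V\}$. It has $k_j=|\Omega_V|$ outcomes, so $D=\sum_jk_j$. The following form of the c-component factorization [8] lets scopes share rows.

**Lemma 1.** *Each row $j$ has a distribution $q_j$, depending only on $M$, with the following property. Under any deterministic policy with scope $\mathcal S\in\mathbb S$, the law of $V\in\boldsymbol Z_{\mathcal S}$ given its predecessors is $q_j$, where $j$ is the row selected by their values.*

With the default sets, $\Delta$ in Eq. (1) is the maximum over $\mathcal S$ of the sum of the square roots of the sizes of its tables. (We take the orderings in $\mathcal G_{\mathcal S}$, as in the proof of [1, Lem. 4].) Counting tables by scope, or by the c-component of $\mathcal G$ that contains them, gives

$$D\le|\mathbb S|\Delta^2\qquad\text{and}\qquad D\le\sum_{\boldsymbol C\text{ c-component of }\mathcal G}|\boldsymbol C|\,2^{|\boldsymbol C|-1}|\Omega_{Pa(\boldsymbol C)}|.\tag{2}$$

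Call a family of diagrams *sparse* if its in-degrees, c-component sizes and domain sizes are bounded. By Eq. (2), sparse diagrams have $D=O(|\boldsymbol V|)$ for every $\mathbb S$.

### 2.1 An Optimistic Algorithm with Deflated Tables

Our algorithm removes some probability mass from each estimated row, and plans as if the missing mass ended the episode with a large reward. Define
$$\psi(x)=\min\{x^{-3/4},x^{-1}\},\qquad\psi(0)=\infty .$$

**Algorithm 1** CAUSAL-DT

**Input:** $\mathcal G$, $\mathbb S$ and $\delta\in(0,1)$. Set $\ell=\ln(3/\delta)$. For $t=1,2,\dots$:

1. Let $\tau$ be the power of two with $\tau\le t<2\tau$. Set $\epsilon=\sqrt{D\ell/\tau}$ and $m_j=k_j\tau/D$.
2. Let $\nu_j(t)$ count the visits to row $j$ before episode $t$, under any scope. Round it down to a power of two $n_j(t)$, with $n_j(t)=0$ if there were none. Let $\hat q_j$ be the empirical law of the first $n_j(t)$ outcomes.
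3. Set $b_j=\min\{1,\epsilon\psi(n_j(t)/m_j)\}$ and $\tilde q_j=(1-b_j)\hat q_j$, which is zero for an unvisited row.
4. Choose a deterministic policy $\pi_t$ that maximizes, to within $\epsilon$, the index
$$I_t(\pi)=400-\sum_{\boldsymbol z}(400-y)\prod_{V\in\boldsymbol Z_{\mathcal S}}\tilde q_{j(V,\boldsymbol z)}(v).\tag{3}$$
Here $\mathcal S$ is the scope of $\pi$, $\boldsymbol z$ ranges over assignments to $\boldsymbol Z_{\mathcal S}$, and $j(V,\boldsymbol z)$ is the row selected when actions follow $\pi$.
5. Perform $\mathrm{do}(\pi_t)$ and record the outcome of each visited row.

**Theorem 1.** *For every $\mathcal G$, $\mathbb S$, $M$, $T$ and $\delta$, with probability at least $1-\delta$, CAUSAL-DT satisfies*

$$\max_{t\le T}R(t,M)\;\lesssim\;\sqrt{DT\ell}\;\ln^2\!\Big(e+h\sqrt{D\ell/T}\Big)\;\lesssim\;\sqrt{DT\ell}+hD\ell .\tag{4}$$

*The same bounds hold for $\mathbb E\,R(T,M)$.*

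The regret is therefore $O(\sqrt{DT\ell})$ once $T\ge h^2D\ell$. In that range, Eq. (2) shows that the bound improves on the order of Eq. (1) for every instance. Taking $\delta=1/2$ gives Bayesian regret $O(\sqrt{DT}+hD)$ under any prior, which also improves the rate in [1, Thm. 3].

The main difficulty is that an episode visits up to $h$ rows. A row's count may then double many times between $\tau$ and $2\tau$, and each doubling has the same cost. We control the doublings by comparing the counts with those of an optimal design, which appears only in the analysis. Counts far above the design force large regret. Counts far below it force a large index. Together these facts bound the normalized regret by a constant times its own square root.

Two variants complete the comparison with Eq. (1), which holds at all horizons simultaneously.

**Proposition 1.** *(a) With restarts, Eq. (4) holds with probability $1-\delta$ for all $T$ at once, with $\ell=\ln(3(2+\log_2T)^2/\delta)$. (b) If CAUSAL-UCB\* chooses the policies in a suitable initial phase, then at each horizon both Eq. (1) and Eq. (4) hold with probability $1-2\delta$.*

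## 3 Planning over Exponentially Many Scopes

CAUSAL-UCB\* optimizes jointly over policies and SCMs. Eq. (3) is an ordinary planning problem with fixed tables, which need not come from any SCM. It changes only when $\tau$ or some $n_j(t)$ changes, so $(D+1)(1+\log_2T)$ planning calls suffice.

Planning with limited information is NP-hard in general [9], but Step 4 needs only an approximation. Say that $(\mathcal G,\mathbb S)$ has *width* $w$ if all domains have size at most $w$ and some topological order of $\mathcal G$ ending in $Y$ satisfies two conditions:

- For each c-component $\boldsymbol C$ of $\mathcal G$, the set $Pa(\boldsymbol C)$ lies within $w$ consecutive variables.
- $\mathbb S$ consists of all ways to pick one item from each treatment's menu. An item is either "do not intervene" or a set of covariates among the preceding $w$ variables.

The example of Sec. 1 has constant width.

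**Proposition 2.** *For fixed width, take $\boldsymbol A_{\mathcal S}=\boldsymbol V$ with the above order. Then $D=O(|\boldsymbol V|)$, and CAUSAL-DT can be run with a number of arithmetic operations polynomial in $|\boldsymbol V|$ and $T$.*

## 4 Lower Bounds

Call a treatment *exposed* if some scope in $\mathbb S$ intervenes on it, it has at least two values, and it has a directed path to $Y$ whose interior vertices are non-intervenable and have at least four values. Say that an instance *forces regret* $\theta$ if every algorithm has $R(T,M)\ge\theta$ with probability greater than $\delta$ in some compatible SCM $M$.

**Theorem 2.** *There are universal constants $c,\delta_0>0$ such that the following hold for $\delta\le\delta_0$.*

*(a) Take any $(\mathcal G,\mathbb S)$ with $\{0,1\}\subseteq\Omega_Y$ and an exposed treatment, and let $K=\sum_{X\text{ exposed}}(|\Omega_X|-1)$. For $T\ge K|\boldsymbol V|^2\ell$, the instance forces regret $c\sqrt{KT\ell}$.*

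*(b) For all $1\le r<L$ and $k\ge2$, put $K=k\binom Lr$. There is an instance with $2L+2$ variables, tables of size at most $2^{r+2}k$, and $D\lesssim2^rK$, which forces regret $c\sqrt{KT\ell}$ for $T\ge K\ell$.*

Part (a), Eq. (2) and Thm. 1 determine the optimal rate for a whole class of instances, including our example.

**Corollary 1.** *Consider any sparse diagram with $\{0,1\}\subseteq\Omega_Y$ and any $\mathbb S$ for which a fixed positive fraction of the variables are exposed. For $\delta$ and $T$ as in Thm. 2(a), the minimax regret at confidence $1-\delta$ is $\Theta(\sqrt{|\boldsymbol V|T\ell})$.*

Part (b) matches Thm. 1 for each fixed $r$. It also shows why tables of the same variable are counted separately. With binary variables and tables of constant size, confounding can force regret of order $|\boldsymbol V|^{r/2}\sqrt{T\ell}$.

## 5 Conclusions

Mixed policy scopes can be learned at the rate of a bandit with one arm per distinct table entry. Neither the number of scopes nor a logarithm multiplies that rate, and the lower bounds show that it cannot be improved as a function of $D$.

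We do not claim that $D$ is optimal for each instance. For example, a single binary treatment without covariates gives a bandit with at most three arms, however large the diagram. Our constants are large, and we have not run experiments. The best lower-order term remains open.

## A Proofs

### A.1 Shared Tables and Trees

*Proof of Lem. 1.* For an assignment $\boldsymbol v$, let $Q[\boldsymbol B]$ be the probability that $f_W(\boldsymbol{pa}_W,\boldsymbol U_W)=w$ for all $W\in\boldsymbol B$. It depends only on the values of $Pa(\boldsymbol B)$. In a table $(V,\boldsymbol C)$, the variable $V$ has no child in $\boldsymbol C$, so $\sum_vQ[\boldsymbol C]=Q[\boldsymbol C\setminus V]$. Define $q_j=Q[\boldsymbol C]/Q[\boldsymbol C\setminus V]$, taking it uniform if the denominator is zero.

Let $\boldsymbol B=\{W\in\boldsymbol Z_{\mathcal S}:W\preceq V\}$. An assignment to $\boldsymbol B$ determines the preceding actions through $\pi$. Since $\boldsymbol A_{\mathcal S}$ is closed under parents, the assignment has probability $Q[\boldsymbol B]$ under $\mathrm{do}(\pi)$. The required conditional probability is thus $Q[\boldsymbol B]/Q[\boldsymbol B\setminus V]$. The sets $\boldsymbol C$ and $\boldsymbol B\setminus\boldsymbol C$ share no exogenous parent, so the factor $Q[\boldsymbol B\setminus\boldsymbol C]$ cancels and leaves $q_j$. ∎

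We may therefore give each row an infinite i.i.d. sequence with law $q_j$, whose entries are consumed by successive visits.

A deterministic policy defines a tree of depth at most $h$, whose nodes are the assignments to prefixes of $\boldsymbol Z_{\mathcal S}$. Each internal node $o$ reads one row, and no row appears twice on a path. A row quantity with subscript $o$ refers to that row. Inside an expectation, $\sum g$ denotes the sum of $g_o$ over the internal nodes on the random path. Write $H^2(p,p')=\sum_v(\sqrt{p(v)}-\sqrt{p'(v)})^2$.

**Lemma 2.** *Let transition laws $p_o,p'_o$ on a finite tree induce leaf laws $P,P'$.*

*(a) For $f\in[0,1]$, we have $|\mathbb E_Pf-\mathbb E_{P'}f|\le H(P,P')$ and $\mathbb E_{P'}f\le2\mathbb E_Pf+2H^2(P,P')$.*

*(b) $H^2(P,P')\le10\,\mathbb E_P\sum H^2(p_o,p'_o)$.*

*(c) Let $f$ map nodes to $[0,1]$, and suppose $\sum_vp_o(v)f(ov)\ge f(o)-g_o$ with $g_o\ge0$. Then $\mathbb E_Pf(\mathrm{leaf})\ge f(\mathrm{root})-2\mathbb E_P\min\{1,\sum g\}$.*

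*Proof.* (a) Total variation is at most $H$, and $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ pointwise.

(b) Let $\Lambda$ be the square root of the running likelihood ratio of $P'$ to $P$. Under $P$, a step at $o$ multiplies its conditional mean by $1-H^2(p_o,p'_o)/2$. Let $\Lambda_*$ be its value when it first exceeds 2, or at the leaf if it never does. Then
$$\eta:=2-2\mathbb E\Lambda_*\le2\mathbb E_P\sum H^2(p_o,p'_o).$$
Since $\mathbb E\Lambda_*^2\le1$, we have $\mathbb E(\Lambda_*-1)^2\le\eta$. Using $z\le2(z-1)^2$ for $z\ge2$,
$$H^2(P,P')=2-2\mathbb E\Lambda_{\rm leaf}\le\eta+2\mathbb E[\Lambda_*;\Lambda_*>2]\le5\eta .$$

(c) Stop at the first node where the running sum of $g$, including that node, exceeds 1. The expected decrease of $f$ before stopping is at most $\mathbb E_P\min\{1,\sum g\}$. The expected decrease afterwards is at most $P(\sum g>1)$, which obeys the same bound. ∎

### A.2 Regret of CAUSAL-DT

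Throughout, $\|\cdot\|$ is the $L^\ell$ norm of a random variable; note that $\ell>1$. Let $\hat q_{j,n}$ be the empirical law of the first $n$ entries of row $j$. For $N>0$, define
$$\zeta_{j,n}=\frac{nH^2(\hat q_{j,n},q_j)}{k_j\ell},\qquad\Gamma_j(N)=\sup_{n\in\{1,2,4,\dots\}}\big(\zeta_{j,n}-|\log_2(n/N)|\big)_+ .$$
For $n$ a power of two,
$$\zeta_{j,n}\le\Gamma_j(N)+|\log_2(n/N)|\le(\Gamma_j(N)+3)\max\{n/N,N/n\}^{1/4}.\tag{5}$$

**Lemma 3.** *(a) For deterministic $N$, $\|e^{\Gamma_j(N)/2}\|\le12$.*

*(b) Let $J_t\in[0,B]$ be a finite adapted sequence with conditional means $\bar J_t$. Then $\|\sum J_t\|\le2\|\sum\bar J_t\|+2B\ell$, and the same holds with $J$ and $\bar J$ exchanged.*

*Proof.* (a) Agrawal [10, Thm. I.3] proves that the empirical law $\hat q$ of $n$ samples from a distribution $q$ on $k$ points satisfies $\mathbb E e^{s\,\mathrm{KL}(\hat q\|q)}\le(1-s/n)^{-(k-1)}$ for $0\le s<n$. Take $s=n/2$. Since $H^2\le\mathrm{KL}$, Jensen's inequality gives $\mathbb Ee^{\ell\zeta_{j,n}/2}\le2$. Summing over powers of two,
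$$\mathbb Ee^{\ell\Gamma_j(N)/2}\le1+\frac4{1-e^{-1/2}}\le12 .$$

(b) Scale to $B=1$. By convexity, $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\mathbb Ee^W\le1$ both for $W=\sum(J_t-2\bar J_t)$ and for $W=\sum(\bar J_t/2-J_t)$. As $W_+^\ell\le\ell^\ell e^W$, we get $\|W_+\|\le\ell$. ∎

*Epoch $i$* consists of the episodes in $[\tau,2\tau)$, where $\tau=2^i$. Its parameters satisfy $\sum_jm_j=\tau$ and $\epsilon^2m_j=k_j\ell$. Call it *regular* if
$$\epsilon\le c_0/\ln^2(eh).$$
Here $c_0\le1/64$ is a universal constant, small enough that $z^{-2/3}-\frac43\log_2(1/z)\ge z^{-1/2}$ for $0<z\le c_0$.

Fix an episode and a policy. When $b_j=1$, the index does not depend on $\hat q_j$, so in the analysis we set $\hat q_j=q_j$. Put $H_j=H(\hat q_j,q_j)$. If $b_j<1$, then with $n=n_j(t)$ and $x=n/m_j$,
$$b_j=\epsilon\psi(x),\qquad H_j^2=\epsilon^2\zeta_{j,n}/x.\tag{6}$$

Attach an *exit* leaf to each internal node, and let $\tilde q_o$ send its missing mass $b_o$ there. Let $P,\hat P,\tilde P$ be the leaf laws of $q,\hat q,\tilde q$. Write $s=\tilde P(\text{exit})=\mathbb E_{\tilde P}\sum b$. Then
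$$I_t(\pi)=\mathbb E_{\tilde P}[Y;\text{no exit}]+400s,\qquad H^2(q_j,\tilde q_j)\le2b_j+H_j^2 .\tag{7}$$
The inequality holds because $H^2(q_j,\tilde q_j)=2-\sqrt{1-b_j}\,(2-H_j^2)$.

The next lemma shows that the index is nearly optimistic, with a surplus measured in the true model.

**Lemma 4.** *For each regular epoch $i$ and each fixed deterministic policy $\pi$, there is a random variable $\Xi_i(\pi)\ge0$ with $\|\Xi_i(\pi)\|\lesssim1$ such that, throughout the epoch,*
$$I_t(\pi)\ge\mu(\pi)+\mathbb E_P\min\Big\{1,\sum b\Big\}-\epsilon\,\Xi_i(\pi).$$

*Proof.* Let $f(o)$ be the expected reward from node $o$ under $q$, and give each exit leaf the value of its parent. Let $\sigma_o^2$ be the variance of $f(ov)$ for $v\sim q_o$. The law of total variance gives $\mathbb E_P\sum\sigma^2\le1$. Define
$$\chi_o=(\sigma_oH_o-b_o)_+,\qquad\xi_o=H_o^2\,\mathbb 1\{H_o^2>b_o\}.$$

*Step 1: a deterministic inequality.* Write $q-\hat q=2\sqrt q(\sqrt q-\sqrt{\hat q})-(\sqrt q-\sqrt{\hat q})^2$. Centering $f$ and applying Cauchy–Schwarz gives
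$$\Big|\sum_v(q_o-\hat q_o)(v)f(ov)\Big|\le2\sigma_oH_o+H_o^2\le3b_o+2\chi_o+\xi_o .$$
Put $\mathcal H=H^2(P,\tilde P)$. Apply Lem. 2(c) under $\tilde P$, and then Lem. 2(a) to $\min\{1,\sum(2\chi+\xi)\}$. This yields
$$\mathbb E_{\tilde P}f(\mathrm{leaf})\ge\mu(\pi)-6s-4\mathbb E_P\sum(2\chi+\xi)-4\mathcal H .$$
We also have $I_t(\pi)\ge\mathbb E_{\tilde P}f(\mathrm{leaf})+399s$, and $\mathbb E_P\min\{1,\sum b\}\le2s+2\mathcal H$ by Lem. 2(a).

To bound $\mathcal H$, let $P'$ use $\tilde q_o$ where $\xi_o>0$ and $q_o$ elsewhere. Lem. 2(b) and Eq. (7) give $H^2(P,P')\le30\,\mathbb E_P\sum\xi$ and $H^2(\tilde P,P')\le30s$. Thus $\mathcal H\le60s+60\,\mathbb E_P\sum\xi$. When we combine these bounds, the coefficient of $s$ is $399-6-2-360>0$. Therefore
$$I_t(\pi)\ge\mu(\pi)+\mathbb E_P\min\Big\{1,\sum b\Big\}-364\,\mathbb E_P\sum(\chi+\xi).\tag{8}$$

We now bound $\chi_o$ and $\xi_o$ uniformly in the sample count. Both vanish when $b_o=1$, so we may use Eq. (6). Let $j$ be the row of $o$.

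*Step 2: the term $\chi_o$.* Assume $\sigma=\sigma_o>0$, since otherwise $\chi_o=0$. Put $z=\sigma^2x$ and $G=\Gamma_j(m_j/\sigma^2)+3$. As $x\psi(x)$ is nondecreasing, $\psi(x)\ge\sigma^2\psi(z)$. Hence
$$\chi_o\le\epsilon\sigma^2\Big(\sqrt{\zeta_{j,n}/z}-\psi(z)\Big)_+ .$$
For $z\ge1$, Eq. (5) bounds the bracket by $\sqrt G$. For $z<1$, it bounds the bracket by $\sqrt Gz^{-5/8}-z^{-3/4}$. This is positive only if $z^{-1/8}<\sqrt G$, and it is then at most $G^3$. In both cases,
$$\chi_o\lesssim\epsilon\sigma_o^2\,e^{\Gamma_j(m_j/\sigma_o^2)/2}.$$

*Step 3: the term $\xi_o$.* Assume $\xi_o>0$, and put $\Gamma=\Gamma_j(m_j)$.

If $x\ge1$, then $1/\epsilon<\zeta_{j,n}\le\Gamma+\log_2x$, so $x^{-3/4}\le e^{(\Gamma-1/\epsilon)/4}$. By Eq. (5),
$$\xi_o\le(\Gamma+3)x^{-3/4}\le(\Gamma+3)e^{(\Gamma-1/\epsilon)/4}.$$

If $x<1$, then $b_o<1$ implies $x>\epsilon^{4/3}$, and $H_o^2>b_o$ implies $\zeta_{j,n}>x^{1/4}/\epsilon>\epsilon^{-2/3}$. Eq. (5) and the choice of $c_0$ give $\Gamma\ge\epsilon^{-1/2}$. Also $\xi_o\le2$.

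In both cases $\xi_o\lesssim e^{\Gamma/2}e^{-1/(4\sqrt\epsilon)}$. In a regular epoch, $e^{-1/(8\sqrt\epsilon)}$ is at most $1/h$, and it is always $\lesssim\epsilon$. So $\xi_o\lesssim(\epsilon/h)e^{\Gamma/2}$.

Substitute Steps 2 and 3 into Eq. (8). The error is at most $\epsilon$ times a combination of variables $e^{\Gamma_j(N)/2}$ that does not depend on $t$. The arguments $N$ are deterministic, and so are the weights, which total $O(\mathbb E_P\sum(\sigma^2+1/h))=O(1)$. Lem. 3(a) and Minkowski's inequality finish the proof. ∎

Define the cost of epoch $i$ as
$$\Phi_i=\sum_{\tau\le t<2\tau}\big(\max\{I_t(\pi_t),\mu^*\}-\mu(\pi_t)\big)\in[0,400\tau],$$
and put $a_j=\max\{m_j,n_j(\tau)\}$.

**Lemma 5.** *Let epoch $i$ be regular. For any deterministic $N_j>0$, put $\lambda_j=\log_2\max\{1,N_j/a_j,\nu_j(2\tau)/N_j\}$. Then*
$$\|\Phi_i\|\lesssim\tau\epsilon+\Big\|\epsilon\sum_jm_j\lambda_j^2\Big\|.$$

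*Proof.* *Step 1: one episode.* Work in the tree of $\pi_t$. Call a row *fine* if $H_j\le\epsilon$, and *coarse* otherwise. Let $\bar P$ use $\hat q$ on fine rows and $q$ on coarse rows. Apply Lem. 2(c) under $\bar P$ to the expected reward computed from $\hat q$, and then apply Lem. 2(a,b):
$$\mathbb E_{\hat P}Y\le\mathbb E_{\bar P}\Big[Y+2\min\Big\{1,\sum_{\rm coarse}H\Big\}\Big]\le\mu(\pi_t)+2\mathbb E_P\sum_{\rm coarse}H+3\Big(10\,\mathbb E_P\sum_{\rm fine}H^2\Big)^{1/2}.$$
We have $\mathbb E_{\tilde P}[Y;\text{no exit}]\le\mathbb E_{\hat P}Y$. Since $P$ never exits, $s\le H^2(P,\tilde P)\le10\,\mathbb E_P\sum(2b+H^2)$. Using $\sqrt z\le\epsilon+z/\epsilon$, we obtain
$$I_t(\pi_t)-\mu(\pi_t)\lesssim\epsilon+\mathbb E_P\sum g,\qquad g_j:=b_j+\min\{H_j,H_j^2/\epsilon\}\le3 .$$

For a deterministic optimal policy $\pi^*$, Lem. 4 gives $\mu^*\le I_t(\pi_t)+\epsilon(1+\Xi_i(\pi^*))$. Charge each actual visit to row $j$ the current value of $g_j$, and let $\Psi$ be the total charge in the epoch. An episode is charged at most $3h$, and $h\ell\le D\ell\le\tau\epsilon$. By Lem. 3(b), $\|\Phi_i\|\lesssim\tau\epsilon+\|\Psi\|$.

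*Step 2: one row.* At most one visit has $n_j(t)=0$, and it costs $1\le\epsilon m_j$. At most $n$ visits have $n_j(t)=n\ge1$. By Eq. (6), each costs at most $\epsilon\psi(n/m_j)(2+\zeta_{j,n})$, and this bound also holds when $b_j=1$. So level $n$ costs at most
$$\epsilon m_j\min\{1,(n/m_j)^{1/4}\}\,(2+\zeta_{j,n}).$$
By the first inequality of Eq. (5), the levels $n\le m_j$ together cost $\lesssim\epsilon m_j(1+\Gamma_j(m_j))$.

Every level $n>m_j$ used in the epoch lies in $[a_j,\nu_j(2\tau)]$, so $|\log_2(n/N_j)|\le\lambda_j$. There are at most $2\lambda_j+1$ such levels, and each costs at most $\epsilon m_j(2+\Gamma_j(N_j)+\lambda_j)$. Hence
$$\Psi\lesssim\epsilon\sum_jm_j\big(1+\Gamma_j(m_j)+\Gamma_j(N_j)^2+\lambda_j^2\big).$$
Now use Lem. 3(a) and $\sum_jm_j=\tau$. ∎

We next choose reference counts $N_j$ that the actual counts must track.

**Lemma 6.** *Suppose $i\ge1$ and epoch $i-1$ is regular. With $\tau,\epsilon,m_j,a_j$ those of epoch $i$, there are deterministic $N_j>0$ such that*
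$$r_j:=\frac{N_j}{(1+h\epsilon)a_j}+\frac{\nu_j(2\tau)}{N_j}\qquad\text{satisfies}\qquad\Big\|\epsilon\sum_jm_jr_j\Big\|\lesssim\tau\epsilon+\sum_{i'\le i}\|\Phi_{i'}\| .$$

*Proof.* Let $d_\pi(j)$ be the true probability that $\pi$ visits row $j$. Extend $d$ and $\mu$ linearly to distributions $\rho$ over the finitely many deterministic policies. Choose $\rho$ to maximize
$$\mu(\rho)+\frac\epsilon\tau\sum_jm_j\ln\big(m_j+\tau d_\rho(j)\big),$$
and set $N_j=m_j+\tau d_\rho(j)$. The derivative toward any policy $\pi$ is nonpositive, and $\sum_jm_jd_\rho(j)/N_j\le1$. Therefore
$$\mu(\pi)+\epsilon\sum_j\frac{m_jd_\pi(j)}{N_j}\le\mu(\rho)+\epsilon .\tag{9}$$
In particular, $\mu(\rho)\ge\mu^*-\epsilon$.

*Counts are not too large.* Let $J_t$ be the sum of $\epsilon m_j/N_j$ over the rows visited in episode $t$. Then $J_t\le h$, and by Eq. (9) its conditional mean is at most $\mu^*-\mu(\pi_t)+\epsilon$. Summing over $t<2\tau$ and applying Lem. 3(b),
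$$\Big\|\epsilon\sum_j\frac{m_j\nu_j(2\tau)}{N_j}\Big\|\lesssim\tau\epsilon+\sum_{i'\le i}\|\Phi_{i'}\| .$$

*Counts are not too small.* Take $t$ in epoch $i-1$, whose parameters are $\sqrt2\epsilon$ and $m_j/2$. Since $n_j(t)\le a_j$ and $a_j\ge m_j$, the deflation at time $t$ satisfies $b_j\ge\epsilon m_j/(2a_j)$. These lower bounds sum to at most $h\epsilon$ on any path. For every $\pi$, therefore,
$$\mathbb E_P\min\Big\{1,\sum b\Big\}\ge\frac{\epsilon}{2(1+h\epsilon)}\sum_j\frac{m_jd_\pi(j)}{a_j}.$$
Average Lem. 4 over $\pi\sim\rho$, and let $\bar\Xi$ be the average of $\Xi_{i-1}(\pi)$. Since $\rho$ is deterministic, $\|\bar\Xi\|\lesssim1$. The choice of $\pi_t$ and the bound $\mu(\rho)\ge\mu(\pi_t)-\epsilon$ give
$$\frac{\epsilon}{2(1+h\epsilon)}\sum_j\frac{m_jd_\rho(j)}{a_j}\le I_t(\pi_t)-\mu(\pi_t)+3\epsilon(1+\bar\Xi).$$
Sum over the $\tau/2$ episodes of epoch $i-1$, and use $N_j/a_j\le1+\tau d_\rho(j)/a_j$:
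$$\epsilon\sum_j\frac{m_jN_j}{(1+h\epsilon)a_j}\lesssim\Phi_{i-1}+\tau\epsilon(1+\bar\Xi).$$
Taking norms completes the proof. ∎

*Proof of Thm. 1.* For epoch $i$, let $\beta_i=\tau\epsilon\ln^2(e+h\epsilon)$. Since $\beta_{i-p}\le2^{-p/2}(1+p)^2\beta_i$, we have $\sum_{i'\le i}\beta_{i'}\lesssim\beta_i$. Let $i_T$ be the epoch containing $T$, and put
$$\kappa=\max_{i\le i_T}\|\Phi_i\|/\beta_i<\infty .$$

Suppose first that $i=0$ or that epoch $i-1$ is not regular. Then $\epsilon\ge c_0/(\sqrt2\ln^2(eh))$. At this value of $\epsilon$, the increasing function $\epsilon\ln^2(e+h\epsilon)$ is positive for each $h$ and tends to $c_0/\sqrt2$ as $h\to\infty$. It is thus bounded below by a universal positive constant, and $\Phi_i\le400\tau\lesssim\beta_i$.

Otherwise, take $N_j$ from Lem. 6. Then $\lambda_j\le\log_2(1+h\epsilon)+\log_2(1+r_j)$, so $\lambda_j^2\lesssim\ln^2(e+h\epsilon)+\sqrt{r_j}$. Lem. 5, the Cauchy–Schwarz and Jensen inequalities, and Lem. 6 give
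$$\|\Phi_i\|\lesssim\beta_i+\Big(\tau\epsilon\,\Big\|\epsilon\sum_jm_jr_j\Big\|\Big)^{1/2}\lesssim\beta_i\sqrt{1+\kappa}.$$
Hence $\kappa\lesssim\sqrt{1+\kappa}$, and so $\kappa\lesssim1$. It follows that
$$\Big\|\sum_{t\le T}(\mu^*-\mu(\pi_t))\Big\|\lesssim\beta_{i_T}\lesssim\sqrt{DT\ell}\,\ln^2\!\big(e+h\sqrt{D\ell/T}\big).$$

This proves the bound in expectation. By Markov's inequality, the sum exceeds $e$ times its norm with probability at most $e^{-\ell}$. Its terms are nonnegative, so the bound covers every prefix. By the maximal Azuma–Hoeffding inequality, all partial sums of $\mu(\pi_t)-Y_t$ up to time $T$ are at most $\sqrt{T\ell/2}$, except with probability $e^{-\ell}$. The total failure probability is $2e^{-\ell}<\delta$. The second bound in Eq. (4) follows from $\ln^2(e+z)\lesssim1+z$. ∎

*Proof of Prop. 1.* (a) On the block $[2^i,2^{i+1})$, run a fresh copy with tolerance $\delta/(i+2)^2$. These tolerances sum to less than $\delta$. The bounds of Thm. 1 increase with $\ell$, and they sum geometrically as the $\beta_i$ do.

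(b) In the non-regular epochs, run CAUSAL-UCB\* with deterministic maximizers and record the outcomes. The proof of Thm. 1 never uses how policies are chosen in these epochs, so Eq. (4) still holds. The regret of this phase obeys Eq. (1) by [1, Thm. 1].

In a regular epoch, apply Lem. 5 with $N_j=m_j$. Then $\epsilon m_j\lambda_j^2\lesssim\sqrt{k_j\ell\,\nu_j(2\tau)}$. Let $T_{\mathcal S}$ count the episodes before $2\tau$ that use scope $\mathcal S$. Splitting the counts by scope and applying Cauchy–Schwarz within each table,
$$\sum_j\sqrt{k_j\nu_j(2\tau)}\le\sum_{\mathcal S}\Delta\sqrt{T_{\mathcal S}}\le\Delta\sqrt{2|\mathbb S|\tau}.$$
With Eq. (2), this gives $\|\Phi_i\|\lesssim\Delta\sqrt{|\mathbb S|\tau\ell}$. Sum over the regular epochs, and apply the Markov and Azuma–Hoeffding steps to those epochs using the smaller of the two norm bounds. ∎

### A.3 Planning at Bounded Width

*Proof of Prop. 2.* The bound on $D$ follows from the second inequality of Eq. (2), which holds for any choice of the sets $\boldsymbol A_{\mathcal S}$.

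A deterministic policy is a sequence of local choices, one per variable, each from a set of size $O_w(1)$. After each variable, record the non-exited mass of each assignment to the last $w$ variables. This vector has at most $w^w$ entries. It evolves by a substochastic matrix determined by the last $w$ choices, because those choices determine the table or decision rule in use. The index is an affine function of the final vector, with linear coefficients of magnitude at most 400.

Round every entry down to a multiple of $\eta$ after each step. Keep one policy prefix for each reachable pair of a rounded vector and the last $w$ choices. This enumerates all final states of the rounded dynamics, using $O_w((1+1/\eta)^{w^w})$ states per step.

Substochastic matrices do not increase $\ell_1$ errors, so each policy's index is computed to within $400|\boldsymbol V|w^w\eta$. Taking $\eta=\min\{1,\epsilon\}/(800|\boldsymbol V|w^w)$ yields an $\epsilon$-maximizer. Finally, $1/\epsilon\le\sqrt T$. ∎

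### A.4 Lower Bounds

**Lemma 7.** *Let $K,F\ge1$. Suppose that for every $\gamma\in(0,1/4]$ there are compatible SCMs $M_0,\dots,M_K$, with optimal values $\mu_0^*,\dots,\mu_K^*$, such that:*

1. *One procedure, common to all the models, simulates an episode by flipping at most $F$ of $K$ coins. All coins are fair, except that coin $a$ has mean $1/2+\gamma$ in $M_a$.*
2. *For $a\ge1$, $\mu_a^*\ge\mu_0^*+\gamma/2$.*
3. *In $M_0$, every policy has $\mu(\pi)\le\mu_0^*-\frac12P(\text{at least two flips})$.*

*Then, for $\delta$ below a universal constant and $T\ge F^2K\ell$, the instance forces regret $\theta=\sqrt{KT\ell}/80$.*

*Proof.* Take $\gamma=\sqrt{K\ell/T}/20$, so that $\theta=\gamma T/4$ and $\gamma\le1/(20F)$. For small $\delta$, we have $\theta\ge2\sqrt T$. Write $P_a$ for the law of the simulated interaction in $M_a$. We may assume $P_0(R\ge\theta)\le\delta\le0.1$.

Let $B$ count the episodes with at least two flips. By condition 3 and the Azuma–Hoeffding inequality,
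$$\sum_tY_t+B/2\le T\mu_0^*+2\sqrt T$$
with $P_0$-probability at least $0.9$. So there is an event $E$ with $P_0(E)\ge0.8$ on which this inequality holds and $B\le2\theta+4\sqrt T\le T/F$. On $E$ there are at most $2T$ flips in total.

Put $N=20T/K$. By averaging, some coin $a$ satisfies $P_0(E,\ a\text{ is flipped more than }N\text{ times})\le0.1$. Code its flips as $\pm1$. By Kolmogorov's inequality, the first $\lfloor N\rfloor$ partial sums stay above $-4\sqrt N$, except with probability $1/16$. Removing these two exceptions from $E$ leaves an event $E'$ with $P_0(E')\ge0.6$.

Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, on $E'$ we have
$$\frac{dP_a}{dP_0}\ge\exp\big(-8\gamma\sqrt N-4\gamma^2N\big)=\exp\big(-8\sqrt{\ell/20}-\ell/5\big).$$
For small $\delta$, this gives $P_a(E')\ge0.6e^{-\ell/2}>\delta$. On $E'$, the regret in $M_a$ is at least $\gamma T/2-2\sqrt T\ge\theta$. ∎

*Proof of Thm. 2.* (a) Call a vertex other than $Y$ a *relay* if it is non-intervenable, has at least four values, and reaches $Y$ through vertices of this kind. Let each relay and each exposed treatment select one child that is a relay or $Y$. The selected arrows form a tree rooted at $Y$, in which the exposed treatments are leaves.

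Give every variable other than the relays and $Y$ a constant natural value, labelled 0. If an exposed treatment $X$ takes a value $x\ne0$, its selected child flips coin $(X,x)$ using private noise. A relay reports the status of its subtree:

- *idle*, if no coin was flipped;
- *0* or *1*, if exactly one coin was flipped and had that outcome;
- *clash*, otherwise.

This status can be computed from the relay's parents and its private noise. The reward computes the same status, and is Bernoulli with mean $0,\frac12,1,0$ in the four respective cases.

Simulating in a topological order of $\mathcal G_{\mathcal S}$ gives condition 1 of Lem. 7 with $F=|\boldsymbol V|$. In $M_0$, the first coin flipped is fair given the past, so its score $\frac12$ or $1$ has mean $\frac34$. A second flip forfeits that score. Every policy therefore has $\mu(\pi)\le\frac34-\frac12P(\text{at least two flips})$.

Now take a scope that intervenes on $X$, set $X=x$, and set its other actions to 0. This earns $\frac34$ in $M_0$ and $\frac34+\gamma/2$ in $M_{(X,x)}$. So conditions 2 and 3 hold, and Lem. 7 applies.

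(b) Take sign-valued variables $Z_1,\dots,Z_L,W_1,\dots,W_L$, a $k$-valued treatment $X$, and a binary reward $Y$. The arrows are $Z_i\to W_i$, $W_{i-1}\to W_i$, $W_L\to Y$ and $X\to Y$. One confounder is shared by $Y$ and all the $Z_i$. For each $r$-subset $S$ of $\{1,\dots,L\}$, there is a scope that intervenes, without covariates, on $X$ and on $Z_i$ for $i\notin S$.

The tables of the $W_i$ are shared and have total size at most $8L$. Each scope adds at most $2^{r+1}$ entries for the $Z_i$ and $2^{r+2}k$ entries for $Y$. Thus $D\lesssim2^rK$.

Let the confounder be a uniform sign vector $(U_1,\dots,U_L)$. Naturally $Z_i=U_i$, while $W_i=W_{i-1}Z_i$ with $W_0=1$. Set $2Y-1=W_L\omega$ for a random sign $\omega$. In $M_0$, this sign is independent and fair. In $M_{(S,x)}$, its conditional mean is $2\gamma\,\mathbb 1\{X=x\}\prod_{i\in S}U_i$.

Under the scope of $S'$, the sign $2Y-1$ is the product of the assigned signs times $\omega\prod_{i\in S'}U_i$. Condition on the observed $Z_i$ and on $X$. In $M_{(S,x)}$, this last factor has mean $2\gamma\,\mathbb 1\{S'=S,X=x\}$, because distinct $r$-sets do not contain one another. Each episode thus flips exactly one of $K$ coins. The optimal values are $\frac12$ in $M_0$ and $\frac12+\gamma$ in the other models, so Lem. 7 applies with $F=1$. ∎

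## B Related Work on Exploration Bonuses

The problem and the use of c-factor tables for exploration are due to Zhang and Bareinboim [1]. Sending probability to a fictitious rewarding state is the device of R-max and of optimistic initial models [15]. Updating estimates when counts double is standard [20].

Comparing a count with its share of the horizon in order to remove a logarithm comes from MOSS [13]. Bonuses of order $1/n$, and optimism up to a controlled error, were developed for MDPs by Lee and Oh [14]. Zamir et al. [7] obtain expected regret $O(\sqrt{H^3SAT}+H^3S^2A\log^2T)$ over $T$ episodes in tabular MDPs with $S$ states, $A$ actions and horizon $H$. Their leading term counts rows rather than entries, so it is sharper than Thm. 1 in that special case. Variance-sensitive analyses also reduce the dependence on the number of arms seen per round in combinatorial bandits [18].

Lem. 2(b) is known, up to its constant [11, 12]; we included a proof for completeness. Eq. (9) is an optimality condition of Kiefer–Wolfowitz type [16], and logarithmic objectives over occupancies appear in reward-agnostic exploration [17]. Lem. 7 adapts the usual change-of-measure argument for high-probability bandit lower bounds [19]. What we add is the surplus in Lem. 4 for arbitrary policy trees, and its use in Lem. 6 to control the counts from both sides.
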